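# Breakdown and sharp attainable accuracy of a hybrid inertial Halpern-extragradient algorithm in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid inertial Halpern-extragradient algorithm of Arfat et al., as stated, inserts a Halpern step into a shrinking projection scheme without correcting the half-spaces. We analyze it for one mapping, a constant relaxation parameter and equal starting points, in dimension at least two. We determine exactly when it converges for all nonexpansive mappings with a fixed point: one positive Halpern weight after the first iteration already rules this out. We then find the order of the smallest residual that it reaches, in the worst case over normalized problems and null sequences of weights bounded by $\gamma$. For nonexpansive mappings and inertia below an explicit level, the order is $\gamma$ if the anchor is the starting point, and $\gamma^{2/3}$ for general anchors. It is $\gamma^{1/2}$ if the inertia may exceed a second level, within a factor $1+\sqrt2$ of the first, or if the mapping is only quasinonexpansive. The exponent $2/3$ is also sharp, without inertia, for monotone equilibrium problems and for the shrinking projection method with evaluation errors.

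**Mathematics Subject Classification:** 47H05; 47H09; 47J25; 65K15

**Keywords:** Shrinking projection method; Halpern iteration; Inertial extrapolation; Equilibrium problem; Lower bound

## 1 Introduction

Hybrid algorithms solve fixed-point and equilibrium problems by projecting the starting point onto an intersection of half-spaces. Their analysis normally begins by showing that each half-space contains the solution set. This paper is about what such an algorithm still achieves when a small perturbation destroys that property.

In 2008, Takahashi, Takeuchi and Kubota [16] introduced the shrinking projection method, a version of the hybrid method of Nakajo and Takahashi [11] that retains all its half-spaces. Martinez-Yanes and Xu [10] had earlier combined the hybrid method with Halpern's iteration [7], compensating for the anchor by an extra term in each half-space. In 2024, Arfat et al. [2, Algorithm 2] combined shrinking projections, a Halpern step, inertial extrapolation [1] and the extragradient step [13] for equilibrium problems [3]. Their Theorem 3.5 asserts strong convergence whenever the Halpern weights tend to zero. Its proof uses a compensating term, but the algorithm does not contain one. The omission may be a misprint, and our negative results do not concern the compensated scheme.

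The scheme as stated is a shrinking projection method with an uncorrected error in the operator, so it raises a question of stability. The closest results known to us are those of Kimura [8], who allows nonsummable errors in the projections, and of Solodov and Svaiter [15], who allow relative errors in proximal steps. In both, the half-spaces still contain all solutions. The same is true of Pang's lower bounds for Haugazeau's hybrid method [12, Sect. 7].

We show that no rate of decay of positive weights makes the stated algorithm convergent for all problems (Theorem 3.1). We then determine how much of the convergence claim can be saved (Theorem 3.2). A direct estimate shows that weights of size $\gamma$ allow a residual of order $\gamma^{1/2}$ to be reached. For nonexpansive mappings and small inertia, we improve this to the sharp orders $\gamma^{2/3}$ or $\gamma$, according to the position of the anchor. Larger inertia removes the improvement.

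Section 2 collects the tools. Section 3 states the results and proves the convergence criterion and the upper bounds. Section 4 constructs the matching examples, all in the plane.

## 2 Preliminaries

Let $\mathcal H$ be a real Hilbert space, and let $\mathcal P_{\mathcal C}$ be the metric projection onto a nonempty closed convex set $\mathcal C$. A mapping $T:\mathcal H\to\mathcal H$ is *nonexpansive* if it is $1$-Lipschitz, and a *contraction* if it has a Lipschitz constant below $1$. It is *quasinonexpansive* if $\operatorname{Fix}(T)\neq\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in\mathcal H$ and $p\in\operatorname{Fix}(T)$.

We fix a relaxation parameter $\alpha\in(0,1)$ and put $A=\alpha(\mathrm{Id}-T)$. Expanding squares shows that $T$ is nonexpansive if and only if
$$\langle Ax-Ay,x-y\rangle\ge\frac1{2\alpha}\|Ax-Ay\|^2\qquad\text{for all }x,y. \tag{2.1}$$
Similarly, if $T$ is quasinonexpansive and $p\in\operatorname{Fix}(T)$, then
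$$\|x-Ax-p\|^2\le\|x-p\|^2-\frac{1-\alpha}{\alpha}\|Ax\|^2. \tag{2.2}$$

Our two levels of inertia are
$$\xi_+=\frac{1-\sqrt\alpha}{1+\sqrt\alpha},\qquad \xi_-=\sqrt{1+\xi_+}-1.$$
Thus $\xi_-(2+\xi_-)=\xi_+$ and $\xi_+/\xi_-<1+\sqrt2$. The function $t\mapsto4t/(1+t)^2$ is strictly increasing on $[0,1]$ and equals $1-\alpha$ at $\xi_+$.

When $\dim\mathcal H\ge2$, we extend a mapping of a plane in $\mathcal H$ by composing it with the projection onto that plane. This preserves its fixed points and the three properties above. It therefore suffices to construct examples in $\mathbb R^2$, with basis $e_1,e_2$. The following interpolation device is standard in worst-case analysis; see [14].

**Lemma 2.1** *Suppose that finitely many pairs $(x_i,a_i)\in\mathbb R^2\times\mathbb R^2$ satisfy*
$$\langle a_i-a_j,x_i-x_j\rangle>\frac1{2\alpha}\|a_i-a_j\|^2\qquad(i\ne j). \tag{2.3}$$
*Then there is a contraction $T$ of $\mathbb R^2$ with $Ax_i=a_i$ for all $i$.*

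*Proof* The mapping $x_i\mapsto x_i-a_i/\alpha$ has Lipschitz constant below $1$. By Kirszbraun's theorem [9], it extends to $\mathbb R^2$ with the same constant. □

**Lemma 2.2** (see [16]) *Let $\mathcal H=\mathcal C_1\supset\mathcal C_2\supset\cdots$ be nonempty closed convex sets, and let $v_k=\mathcal P_{\mathcal C_k}v_1$. Then*
$$\|v_k-v_j\|^2\le\|v_k-v_1\|^2-\|v_j-v_1\|^2\qquad(j\le k).$$
*In particular, if $(v_k)$ is infinite and bounded, it converges strongly.*

*Proof* The inequality is equivalent to $\langle v_j-v_1,v_k-v_j\rangle\ge0$, which holds because $v_k\in\mathcal C_j$. It makes a bounded sequence Cauchy. □

**Lemma 2.3** ([3, 5]) *Let $\mathcal K\subset\mathcal H$ be nonempty, closed and convex. Let $g:\mathcal K\times\mathcal K\to\mathbb R$ be continuous, zero on the diagonal, convex in its second variable and monotone, that is, $g(x,y)+g(y,x)\le0$. For each $\mu>0$ there is $y\in\mathcal K$ such that $g(y,x)+\mu\langle y,x-y\rangle\ge0$ for all $x\in\mathcal K$.*

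## 3 Algorithm and convergence analysis

We study the following scheme.

---

**Algorithm 1** Hybrid inertial Halpern algorithm

**Initialization:** Choose an anchor $q\in\mathcal H$, points $v_0=v_1\in\mathcal C_1=\mathcal H$, and sequences $(\xi_k),(\gamma_k)\subset[0,1)$.

**Step 1.** Compute
$$b_k=v_k+\xi_k(v_k-v_{k-1}),\qquad z_k=(1-\alpha)b_k+\alpha Tb_k,\qquad h_k=\gamma_kq+(1-\gamma_k)z_k.$$

**Step 2.** Form
$$\mathcal C_{k+1}=\{x\in\mathcal C_k:\|h_k-x\|\le\|b_k-x\|\}.$$
If this set is empty, the algorithm *breaks down*. Otherwise put $v_{k+1}=\mathcal P_{\mathcal C_{k+1}}v_1$ and repeat.

---

This is [2, Algorithm 2] with $g_i=0$, $\mathcal K=\mathcal H$, $\mathcal S_j=\mathrm{Id}$, $\mathcal T_j=T$ and constant coefficients. The inequality defining $\mathcal C_{k+1}$ there is the one above, with $\|b_k-x\|^2$ expanded. The stopping test of [2] then requires $z_k=b_k$, which never occurs in the iterations that we construct.

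Write $a_k=b_k-z_k$ and $n_k=b_k-h_k$, and call $r_k=\|a_k\|$ the *residual*. The half-space added at iteration $k$, or the $k$th *cut*, is
$$\langle n_k,x-b_k\rangle+\tfrac12\|n_k\|^2\le0,\qquad\text{where}\quad n_k=(1-\gamma_k)a_k+\gamma_k(b_k-q). \tag{3.1}$$
Infima over $k$ include all executed iterations, also one that ends in a breakdown.

**Theorem 3.1** *Let $\dim\mathcal H\ge2$, and fix $\alpha$, $q$, $v_1$, $(\xi_k)$ and $(\gamma_k)$. The following are equivalent:*

1. *For every nonexpansive $T$ with a fixed point, Algorithm 1 never breaks down and converges strongly to a fixed point.*
2. *$\gamma_1(q-v_1)=0$, and $\gamma_k=0$ for all $k\ge2$.*

*If the second statement fails, there is a contraction whose unique fixed point is removed by a cut.*

Taking $\xi_k=0$ and positive weights tending to zero, we see that [2, Theorem 3.5] is false for the algorithm as stated.

To measure what remains true, let $\mathcal E(\gamma,\kappa,\xi)$ be the supremum of $\inf_kr_k$ over all runs with $T$ nonexpansive and
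$$d(v_1,\operatorname{Fix}(T))\le1,\qquad\|q-v_1\|\le\kappa,\qquad\xi_k\le\xi,\qquad\gamma_k\le\gamma,\qquad\gamma_k\to0.$$
Define $\mathcal E^{\rm qn}$ in the same way for continuous quasinonexpansive mappings. By scaling, the first condition is only a normalization.

**Theorem 3.2** *Let $\dim\mathcal H\ge2$, $0<\gamma\le1/2$, $0\le\kappa\le1$ and $0\le\xi<1$. Up to positive factors depending only on $\alpha$ and $\xi$,*

- (i) $\mathcal E(\gamma,\kappa,\xi)\asymp\gamma+(\kappa\gamma)^{2/3}$ *if $\xi<\xi_-$;*
- (ii) $\mathcal E(\gamma,\kappa,\xi)\asymp\gamma^{1/2}$ *if $\xi>\xi_+$;*
- (iii) $\mathcal E^{\rm qn}(\gamma,\kappa,\xi)\asymp\gamma^{1/2}$ *for every $\xi$.*

Both proofs use the next lemma, in which $z_k$ may be computed by any rule.

**Lemma 3.3** *Suppose that $\gamma_k\le\gamma$ and $\gamma_k\to0$.*

- (a) *If $(v_k)$ is infinite and bounded, then $v_k$, $b_k$ and $z_k$ converge strongly to the same point.*
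- (b) *If a point $p$ and numbers $E_k$ satisfy $\|z_k-p\|^2\le\|b_k-p\|^2-E_k$ at every executed iteration, then $\inf_kE_k\le\gamma\|q-p\|^2$.*

*Proof* (a) By Lemma 2.2, $v_k\to v$, and hence $b_k\to v$. Since $\|h_k-v_{k+1}\|\le\|b_k-v_{k+1}\|$, we get $h_k\to v$ and then $z_k\to v$.

(b) Suppose not. By convexity,
$$\|h_k-p\|^2\le\gamma\|q-p\|^2+\|z_k-p\|^2\le\|b_k-p\|^2.$$
Thus $p$ lies in every $\mathcal C_k$, so the run is infinite and bounded. Part (a) gives $\limsup E_k\le0$, a contradiction. □

The estimates used for the full algorithm in [2, Lemma 3.2 and (3.5)] have the form required in (b), with $E_k$ a weighted sum of squared residuals.

*Proof of Theorem 3.1* Under the second statement, $h_k$ is a convex combination of $b_k$ and $z_k$. By (2.2), every cut contains $\operatorname{Fix}(T)$. The run is infinite and bounded, and Lemma 3.3(a) shows that its limit is a fixed point.

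Now let $m$ be the first index at which the second statement fails. Choose coordinates in a plane with $v_1=0$ and $q=-\|q\|e_2$. For small $s\in(0,1/m)$, prescribe
$$a_k=-(1-ks)e_2\quad(k<m),\qquad a_m=se_1-(1-ms)e_2.$$
For $k<m$ we have $\gamma_k(b_k-q)=0$, so (3.1) gives
$$v_{k+1}=b_k+\tfrac12(1-\gamma_k)(1-ks)e_2.$$
Hence $b_1,\dots,b_m$ move strictly upwards on the vertical axis, with gaps bounded away from zero as $s\to0$. For the pairs $(b_k,a_k)$, the left side of (2.3) is at least a positive multiple of $s$, and the right side is $O(s^2)$. Fix $s$ so that (2.3) holds.

We have $\gamma_m(b_m-q)=te_2$ with $t>0$. Let $d=(1-ms)e_1+(s+\eta)e_2$, where $\eta>0$ is small. Then $\langle a_k,d\rangle<0$ for all $k\le m$, whereas
$$\langle n_m,d\rangle=t(s+\eta)-(1-\gamma_m)(1-ms)\eta>0.$$
If $p$ is a sufficiently large positive multiple of $d$, adding the pair $(p,0)$ therefore preserves (2.3), while $p$ violates the $m$th cut. Lemma 2.1 supplies a contraction with fixed point $p$ that generates these iterations. All later iterates, if there are any, lie in the closed set $\mathcal C_{m+1}$ and cannot converge to $p$. □

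The upper bounds in Theorem 3.2(ii) and (iii) follow from (2.2) and Lemma 3.3(b), because $d(q,\operatorname{Fix}(T))\le2$. The upper bound in (i) is the case $f_k=\gamma_k(q-v_1)$, $\delta=\kappa\gamma$ of the following stability theorem.

**Theorem 3.4** *Let $T$ be nonexpansive with $d(v_1,\operatorname{Fix}(T))\le1$, and let $\xi_k\le\xi<\xi_-$. In Algorithm 1, use*
$$h_k=\gamma_kv_1+(1-\gamma_k)z_k+f_k,\qquad 0\le\gamma_k\le\gamma\le\tfrac12,\qquad\|f_k\|\le\delta\le1,$$
*where $\varepsilon:=\gamma+\delta^{2/3}>0$. Then some executed iteration $k\le\lceil\varepsilon^{-2}\rceil$ has $r_k\le M\varepsilon$, with $M$ depending only on $\alpha$ and $\xi$.*

The cuts may remove the fixed points, so we compare the iterates with one of Browder's regularized points [4]. To control the inertia, we use the averaging argument for monotone sets that underlies the theorem of Debrunner and Flor [6].

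*Proof* **Step 1. Constants and the comparison point.** Assume $v_1=0$, and put
$$\zeta=\xi(2+\xi),\qquad\theta=\frac{4\zeta}{(1+\zeta)^2},\qquad\rho=\frac{1+\zeta}2,\qquad\mu=\frac{4\varepsilon}\alpha.$$
Since $\zeta<\xi_+$, we have $1-\theta>\alpha$ and $\rho<1$. The function
$$\varphi(r)=\tfrac12(r+2\varepsilon)^2-\frac{1-\theta}{2\alpha}(r^2-2\mu r)$$
is a quadratic form in $(r,\varepsilon)$ with a negative coefficient of $r^2$. Choose $M=M(\alpha,\xi)\ge10$ such that $\varphi(r)\le-4\varepsilon^2$ whenever $r\ge M\varepsilon$. Suppose, for a contradiction, that $r_k>M\varepsilon$ at every executed iteration $k\le N:=\lceil\varepsilon^{-2}\rceil$.

Let $y$ be the fixed point of the contraction $(\mathrm{Id}-A)/(1+\mu)$, so that $Ay=-\mu y$. For $p\in\operatorname{Fix}(T)$, (2.1) gives $\langle y,y-p\rangle\le0$. Hence $\|y\|\le1$. Define
$$G(x)=\|y\|^2-\|x\|^2,\qquad D_k=\langle y,y-b_k\rangle=\tfrac12G(b_k)+\tfrac12\|y-b_k\|^2.$$
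Applying (2.1) to $b_k$ and $y$ yields
$$\langle a_k,y-b_k\rangle\le-\mu D_k-\frac1{2\alpha}(r_k^2-2\mu r_k). \tag{3.2}$$

**Step 2. A feasible point.** Let $k\le N$. Suppose that $b_1,\dots,b_k$ are defined and that $G(b_j)\ge0$ for $j\le k$. We claim that $\mathcal C_{k+1}\ne\emptyset$ and
$$G(v_{k+1})\ge\theta\min_{j\le k}G(b_j). \tag{3.3}$$

The $j$th cut is $\{\psi_j\le0\}$, where
$$\psi_j(x)=\frac{\langle n_j,x-b_j\rangle+\frac12\|n_j\|^2}{1-\gamma_j},\qquad n_j=(1-\gamma_j)a_j+\gamma_jb_j-f_j.$$
As $\|b_j\|\le1$, we have $\|n_j\|/(1-\gamma_j)\le r_j+2\varepsilon$. If $\|x\|\le\|y\|$, then also $\langle b_j,x-b_j\rangle\le G(b_j)/2\le D_j$. For such $x$,
$$\psi_j(x)\le\langle a_j,x-b_j\rangle+2\gamma D_j+2\delta\|x-b_j\|+\tfrac12(r_j+2\varepsilon)^2. \tag{3.4}$$

For a probability vector $\lambda=(\lambda_1,\dots,\lambda_k)$, put
$$\bar b=\sum_j\lambda_jb_j,\qquad\bar D=\sum_j\lambda_jD_j,\qquad x_\lambda=\theta\bar b+(1-\theta)y.$$
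Then $\|x_\lambda\|\le\|y\|$. Monotonicity of $A$ gives
$$\sum_j\lambda_j\langle a_j,\bar b-b_j\rangle=-\frac12\sum_{i,j}\lambda_i\lambda_j\langle a_i-a_j,b_i-b_j\rangle\le0.$$
Since $\|y-b_j\|^2\le2D_j$, we also have
$$\sum_j\lambda_j\|x_\lambda-b_j\|\le2\sum_j\lambda_j\|y-b_j\|\le2\sqrt{2\bar D}.$$
Combine these estimates with (3.2) and (3.4), and use $(1-\theta)\mu-2\gamma\ge2\varepsilon$. This gives
$$\sum_j\lambda_j\psi_j(x_\lambda)\le-2\varepsilon\bar D+4\delta\sqrt{2\bar D}+\sum_j\lambda_j\varphi(r_j)\le\frac{4\delta^2}{\varepsilon}-4\varepsilon^2\le0.$$
The last inequality is $\delta^2\le\varepsilon^3$, which is where the exponent $2/3$ enters.

The function $(\lambda,\lambda')\mapsto\sum_j\lambda_j\psi_j(x_{\lambda'})$ is affine in each variable and nonpositive on the diagonal. By von Neumann's minimax theorem, some $\lambda'$ satisfies $\psi_j(x_{\lambda'})\le0$ for all $j\le k$. Thus $x_{\lambda'}\in\mathcal C_{k+1}$ and $G(v_{k+1})\ge G(x_{\lambda'})$. Concavity of $G$ and $G(y)=0$ now give (3.3).

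**Step 3. The extrapolated points stay in the ball of radius $\|y\|$.** We show by induction that, for $k\le N+1$, the point $v_k$ is defined and
$$G(b_k)\ge\rho\,G(v_k)\ge0. \tag{3.5}$$
This holds for $k=1$, as $b_1=v_1=0$. Suppose that it holds up to some $k\le N$. The sequence $G(v_j)$ is nonincreasing, so Step 2 shows that $v_{k+1}$ exists and
$$G(v_{k+1})\ge\theta\rho\,G(v_k)\ge0.$$
Let $d=v_{k+1}-v_k$ and $\Delta=G(v_k)-G(v_{k+1})$. Lemma 2.2 gives $\|d\|^2\le\Delta$, so $2\langle v_{k+1},d\rangle=\Delta+\|d\|^2\le2\Delta$. Hence $\|b_{k+1}\|^2\le\|v_{k+1}\|^2+\zeta\Delta$. Since $1+\zeta=2\rho$ and $\zeta=\theta\rho^2$,
$$G(b_{k+1})\ge2\rho\,G(v_{k+1})-\theta\rho^2G(v_k)\ge\rho\,G(v_{k+1}).$$
This proves (3.5).

**Step 4. Counting iterations.** For $k\le N$, the inclusion $v_{k+1}\in\mathcal C_{k+1}$ gives
$$\|n_k\|\le2\|b_k-v_{k+1}\|\le2\|v_{k+1}-v_k\|+2\|v_k-v_{k-1}\|.$$
By Lemma 2.2 and (3.5), $\sum_{k\le N}\|n_k\|^2\le16\|v_{N+1}\|^2\le16$. However, $\|n_k\|\ge r_k/2-\varepsilon>4\varepsilon$. Thus $N\varepsilon^2<1$, a contradiction. □

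The case $\gamma=\xi=0$ is the ordinary shrinking projection method with inexact evaluations.

**Corollary 3.5** *Let $T$ be nonexpansive with $d(v_1,\operatorname{Fix}(T))\le1$. Take $\xi_k=0$ and $h_k=z_k+f_k$, where $\|f_k\|\le\delta\in(0,1]$. Then $\inf_kr_k\le M(\alpha)\,\delta^{2/3}$. As $\delta\to0$, this order is attained by affine contractions of the plane.*

The argument also applies to the extragradient part of [2, Algorithm 2] when there is one monotone bifunction and $\mathcal T_j=\mathcal S_j=\mathrm{Id}$.

**Theorem 3.6** *Let $\mathcal K\subset\mathcal H$ be closed and convex. Let $g:\mathcal H\times\mathcal H\to\mathbb R$ be continuous, monotone and convex in its second variable, and suppose that, for some $d_1,d_2>0$,*
$$g(x,z)\le g(x,y)+g(y,z)+d_1\|x-y\|^2+d_2\|y-z\|^2\qquad\text{for all }x,y,z. \tag{3.6}$$
*Assume that some $p\in\mathcal K$ with $\|p-v_1\|\le1$ satisfies $g(p,\cdot)\ge0$ on $\mathcal K$. Let $\vartheta>0$ and $c:=1-2\vartheta\max\{d_1,d_2\}>0$. Run Algorithm 1 with $\xi_k=0$, $\gamma_k\le\gamma\in(0,1/2]$, $\|q-v_1\|\le\kappa\le1$ and*
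$$u_k=\operatorname*{argmin}_{x\in\mathcal K}\{\vartheta g(b_k,x)+\tfrac12\|b_k-x\|^2\},\qquad z_k=\operatorname*{argmin}_{x\in\mathcal K}\{\vartheta g(u_k,x)+\tfrac12\|b_k-x\|^2\}.$$
*Then $\inf_kr_k\le M(c)\,(\gamma+(\kappa\gamma)^{2/3})$. For all such $\vartheta,d_1,d_2$, this order is attained by monotone affine variational inequalities in the plane.*

*Proof of the upper bound* Take $v_1=0$, $\varepsilon=\gamma+(\kappa\gamma)^{2/3}$ and $\mu=4\varepsilon$. Monotonicity and (3.6) give $g(x,x)=0$, so Lemma 2.3 applies to $\vartheta g$. Let $y$ be the point it provides. Since $g(y,p)\le0$, we have $\|y\|\le1$. The optimality conditions give
$$\begin{aligned}
\langle b_k-u_k,z_k-u_k\rangle&\le\vartheta\big(g(b_k,z_k)-g(b_k,u_k)\big),\\
\langle b_k-z_k,y-z_k\rangle&\le\vartheta\big(g(u_k,y)-g(u_k,z_k)\big).
\end{aligned}$$
Adding them and using (3.6), as in [13], we obtain
$$\|z_k-y\|^2\le\|b_k-y\|^2-c\|b_k-u_k\|^2-c\|u_k-z_k\|^2+2\vartheta g(u_k,y).$$
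With $D_k=\langle y,y-b_k\rangle$, monotonicity gives
$$\vartheta g(u_k,y)\le\mu\langle y,u_k-y\rangle\le-\mu D_k+\frac c4\|b_k-u_k\|^2+\frac{\mu^2}c.$$
As $\frac12\|b_k-u_k\|^2+\|u_k-z_k\|^2\ge r_k^2/3$, it follows that
$$\langle a_k,y-b_k\rangle\le-\mu D_k-\Big(\frac12+\frac c6\Big)r_k^2+\frac{\mu^2}c.$$
Use this in place of (3.2), with $\zeta=\theta=0$, $f_k=\gamma_kq$ and
$$\varphi(r)=\tfrac12(r+2\varepsilon)^2-\Big(\frac12+\frac c6\Big)r^2+\frac{\mu^2}c.$$
Now $x_\lambda=y$, so Step 2 of Theorem 3.4 does not use monotonicity of the pairs $(b_j,a_j)$. The choice of $M$ and Steps 2–4 are otherwise unchanged. □

## 4 Examples and sharpness results

We now prove the lower bounds in Theorem 3.2, Corollary 3.5 and Theorem 3.6. Each example breaks down after finitely many iterations. The remaining weights can therefore be completed to a null sequence, and the summability condition (C1) of [2] on the inertial terms imposes no restriction.

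**Example 4.1** (order $\gamma$) Let $T=0$ and $\xi_k=0$. Choose $\ell\in(1/4,1/2]$ and $m\ge2$ with $\ell(1-\alpha/2)^{m-1}=\gamma/8$. Put $q=v_1=(0,-\ell)$, $\gamma_k=0$ for $k<m$, and $\gamma_m=\gamma$.

Then $v_m=(0,-\gamma/8)$ and $\mathcal C_m=\{x_2\ge-\gamma/8\}$. The vector
$$n_m=\gamma\big(\ell-\gamma/8-(1-\gamma)\alpha/8\big)e_2$$
is a positive multiple of $e_2$, so $\mathcal C_{m+1}=\emptyset$. All residuals are at least $\alpha\gamma/8$.

**Example 4.2** (order $(\kappa\gamma)^{2/3}$, with positive nonincreasing weights) Let $\xi_k=0$ and $0<\kappa\le1$. Define
$$\sigma=(\alpha\kappa\gamma/32)^{1/3},\qquad\tau=\gamma/\sigma^2.$$
Asymptotic notation refers to $\tau\to0$, with $\alpha$ fixed and uniformly in $\kappa$. Note that $\sigma=\alpha\kappa\tau/32=o(\kappa)$ and $\gamma=o(\sigma^2)$. A slightly tilted cut of depth about $\sigma^2$ will move the iterate sideways by about $\sigma$, and the next cut will face the opposite way.

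*The data.* Choose $\ell\in(1/4,1/2]$ and $m\ge2$ with $\ell(1-\alpha/2)^{m-1}=\sigma^2$. Put $v_1=(0,-\ell)$, $q=(\kappa,-\ell)$ and
$$\gamma_k=\gamma-(1-\gamma)s_k,\qquad s_k=0\ \ (k<m),\qquad s_m=\frac{\alpha\gamma}8,\qquad s_{m+1}=\frac\gamma2.$$
Let $L$ be linear with $Le_2=\alpha e_2$. Its first column will be chosen below. Set
$$Ax=\frac{Lx-\gamma(x-q)}{1-\gamma},\qquad T=\mathrm{Id}-A/\alpha.$$
By (3.1),
$$n_k=(1+s_k)Lv_k-s_k(v_k-q). \tag{4.1}$$

*The run.* For $k\le m$ we get $v_k=(1-\alpha/2)^{k-1}v_1$. Thus $v_m=(0,-\sigma^2)$, $\mathcal C_m=\{x_2\ge-\sigma^2\}$ and
$$n_m=\big(4\sigma^3,\,-(\alpha+o(1))\sigma^2\big).$$
The boundary of the $m$th cut meets that of $\mathcal C_m$ at $v=(-D,-\sigma^2)$, where
$$D=\frac{\|n_m\|^2}{8\sigma^3}=\Big(\frac{\alpha^2}8+o(1)\Big)\sigma.$$
Moreover,
$$v_1-v=\frac D{4\sigma^3}\,n_m+\Big(\ell-\frac{\alpha^3}{32}+o(1)\Big)(-e_2)$$
is a positive combination of the two outward normals. Hence $v_{m+1}=v$.

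Since $D\ne0$, we can choose $Le_1$ so that (4.1) gives exactly $n_{m+1}=-n_m$. The last two cuts are then
$$\langle n_m,x-v\rangle\le0\qquad\text{and}\qquad\langle n_m,x-v\rangle\ge\tfrac12\|n_m\|^2,$$
so $\mathcal C_{m+2}=\emptyset$. For every $k\le m+1$,
$$r_k\ge\|n_k\|-\gamma\|v_k-q\|\ge(\alpha-o(1))\sigma^2.$$

*The mapping is admissible.* We have $s_{m+1}\kappa=16\sigma^3/\alpha$ and $D=o(\kappa)$. Our choice of $L$ therefore means that
$$Lv=\big(-(4+16/\alpha+o(1))\sigma^3,\ (\alpha+o(1))\sigma^2\big).$$
Since $Lv=-D\,Le_1-\alpha\sigma^2e_2$, the linear part of $A$ is
$$A_0=\begin{pmatrix}(32\alpha^{-2}+128\alpha^{-3}+o(1))\sigma^2&0\\-(16\alpha^{-1}+o(1))\sigma&\alpha+o(1)\end{pmatrix}.$$
For $x=(X/\sigma,Y)$, this gives
$$\langle A_0x,x\rangle-\frac1{2\alpha}\|A_0x\|^2=\frac{32}{\alpha^2}X^2+\frac\alpha2Y^2+o(1)(X^2+Y^2).$$
The form is positive definite for small $\tau$, so $T$ is an affine contraction. Its fixed point solves $A_0p=-\gamma q/(1-\gamma)$. Hence $p=(O(\sigma),O(\sigma^2))$ and $\|p-v_1\|\le1$.

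Consequently, there is $\tau_0(\alpha)>0$ such that the example is admissible, with $\min_kr_k\ge\alpha\sigma^2/2$, whenever $\tau\le\tau_0$.

*Proof of the lower bounds in Theorem 3.2(i) and Corollary 3.5* If $\kappa=0$ or $\tau>\tau_0$, then $(\kappa\gamma)^{2/3}=O(\gamma)$ and Example 4.1 suffices. Otherwise take the larger of the bounds from Examples 4.1 and 4.2.

For Corollary 3.5, take $\kappa=1$ and $\gamma=\delta/2$ in Example 4.2. Then $\tau\to0$ as $\delta\to0$, and $f_k=\gamma_k(q-z_k)$ has norm at most $\delta$ for small $\delta$. □

*Proof of the lower bound in Theorem 3.6* Choose $\alpha\le1/10$ with $2\alpha\le\vartheta\min\{d_1,d_2\}$. In both examples, $Ax=A_0(x-p)$ with $A_0$ linear. The operator $\mathrm{Id}-A_0/\alpha$ and its adjoint are nonexpansive. Hence $\|A_0\|\le2\alpha$, and both $\|A_0x\|^2$ and $\|A_0^*x\|^2$ are at most $2\alpha\langle A_0x,x\rangle$. It follows that
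$$|\langle A_0^{j+1}x,x\rangle|\le(2\alpha)^j\langle A_0x,x\rangle\qquad(j\ge1).$$
Let $S(t)=\sum_{j\ge0}c_jt^j$ be the generating function of the Catalan numbers. It satisfies $S=1+tS^2$ and $S(2\alpha)<2$. Therefore $F=A_0S(A_0)$ satisfies
$$F-F^2=A_0,\qquad\|F\|\le4\alpha,\qquad\langle Fx,x\rangle\ge(2-S(2\alpha))\langle A_0x,x\rangle\ge0.$$
The bifunction $g(x,y)=\vartheta^{-1}\langle F(x-p),y-x\rangle$ is monotone and satisfies (3.6). On $\mathcal K=\mathbb R^2$, its extragradient step is $z_k=b_k-(F-F^2)(b_k-p)=b_k-Ab_k$. It thus generates the same runs. □

**Example 4.3** (order $\gamma^{1/2}$ with inertia) Let $\xi>\xi_+$, $\ell=1/4$, $q=v_1=(0,-\ell)$ and $\gamma_k=\gamma/k$. The inertia will twice carry $b_k$ into a region where the residual is small.

*A scalar recurrence.* For $\lambda\in\big(1-\alpha,\,4\xi/(1+\xi)^2\big)$, define
$$\nu_0=\nu_1=-\ell,\qquad\omega_k=\nu_k+\xi(\nu_k-\nu_{k-1}),\qquad\nu_{k+1}=\lambda\omega_k.$$
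Each $\omega_k$ is a polynomial in $\lambda$ that equals $-\ell$ at $\lambda=1$. We may therefore fix $\lambda$ so that no $\omega_k$ vanishes. The polynomial $t^2-\lambda(1+\xi)t+\lambda\xi$ has nonreal roots, so the sequence changes sign. Let $m\ge2$ be the first index with $\omega_m>0$. Then
$$\nu_k\le\omega_k<\nu_{k+1}<0\quad(1\le k<m),\qquad\omega_m<\ell.$$
Put $\rho=\nu_m/\nu_1\in(0,1)$ and $\eta=\rho\omega_m/2$. Take $\xi_k=\xi$ for $k\ne m$, and choose $\xi_m\in(0,\xi)$ with $\nu_m+\xi_m(\nu_m-\nu_{m-1})=\eta$. None of these quantities depends on $\gamma$.

*The run.* Let $s=(\alpha\eta\ell\gamma/(8m))^{1/2}$. For $1\le j<m$, prescribe
$$n_j=2(1-\lambda)\omega_je_2,\qquad n_m=se_1,\qquad n_{m+j}=\rho n_j,\qquad n_{2m}=-se_1.$$
Then $v_j=(0,\nu_j)$ for $j\le m$, and $b_m=(0,\eta)$. The $m$th cut is $\{x_1\le-s/2\}$. It leaves the second coordinate unchanged, so the vertical motion restarts from rest, scaled by $\rho$. Thus, for $1\le j\le m$, we have $v_{m+j}=(-s/2,\rho\nu_j)$, and $b_{m+j}$ has second coordinate $\rho\omega_j$. In particular, $b_{2m}=(-s/2,2\eta)$. The last cut is $\{x_1\ge0\}$, and $\mathcal C_{2m+1}=\emptyset$.

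*The mapping.* In accordance with (3.1), set
$$a_k=\frac{n_k-\gamma_k(b_k-q)}{1-\gamma_k}, \tag{4.2}$$
and let $p=(0,3\eta)$. We verify (2.3) for the pairs $(b_k,a_k)$ and $(p,0)$ when $\gamma$ is small.

As $\gamma\to0$, the points tend to distinct points $(0,t)$, and their values tend to $(0,2(1-\lambda)\min\{t,0\})$. Since $0<1-\lambda<\alpha$, the limiting inequality (2.3) is strict for any two points of which at least one has $t<0$. It therefore holds for small $\gamma$.

The remaining points $b_m$, $b_{2m}$ and $p$ have heights $\eta$, $2\eta$ and $3\eta$. Up to $o(\gamma)$, their values are
$$\Big(s,-\frac{\gamma(2\ell+2\eta)}{2m}\Big),\qquad\Big(-s,-\frac{\gamma(\ell+2\eta)}{2m}\Big),\qquad(0,0).$$
For any two of them, the first coordinates contribute nonnegatively to the left side of (2.3). That side is therefore at least $\eta\ell\gamma/(2m)-o(\gamma)$. The right side is at most $2s^2/\alpha+o(\gamma)=\eta\ell\gamma/(4m)+o(\gamma)$.

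Lemma 2.1 now gives a contraction that generates this run and fixes $p$, where $\|p-v_1\|\le1$. For small $\gamma$, all residuals are at least $s/2$.

**Example 4.4** (order $\gamma^{1/2}$ for a quasinonexpansive mapping) Let $\xi_k=0$, $q=v_1=(0,-1)$, $\gamma_k=\gamma/k$ and $s=\alpha\sqrt\gamma/3$. Prescribe
$$n_1=-\alpha e_2,\qquad n_2=se_1,\qquad n_3=-se_1.$$
Then $v_2=(0,-1+\alpha/2)$, $v_3=v_2-(s/2)e_1$ and $\mathcal C_4=\emptyset$.

Define $a_k$ by (4.2). For $k=2,3$,
$$\langle a_k,v_k\rangle\ge\frac{\alpha\gamma}{12},\qquad\frac{\|a_k\|^2}{2\alpha}=\frac{\alpha\gamma}{18}+o(\gamma).$$
For $k=1$, these two quantities tend to $\alpha$ and $\alpha/2$. Hence, for small $\gamma$, the points $t_k=v_k-a_k/\alpha$ satisfy $\|t_k\|<\|v_k\|$.

Choose Lipschitz functions $\chi_k:\mathbb R^2\to[0,1]$ with $\chi_k(v_k)=1$ and with pairwise disjoint compact supports, the $k$th contained in $\{\|x\|>\|t_k\|\}$. The mapping $Tx=\sum_{k=1}^3\chi_k(x)t_k$ satisfies $T0=0$ and $\|Tx\|<\|x\|$ for $x\ne0$. It is Lipschitz and quasinonexpansive, and it generates this run. For small $\gamma$, all residuals are at least $s/2$.

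*Proof of the lower bounds in Theorem 3.2(ii) and (iii)* Examples 4.3 and 4.4 give them for $\kappa=0$ and small $\gamma$. The remaining cases follow because $\mathcal E$ and $\mathcal E^{\rm qn}$ are nondecreasing in each argument. □

Table 1 lists the resulting orders.

**Table 1** Worst-case order of the smallest residual of Algorithm 1

| Mapping | Inertial bound | $q=v_1$ | $\lVert q-v_1\rVert\le1$ |
|---|---|---|---|
| Nonexpansive | $\xi<\xi_-$ | $\gamma$ | $\gamma^{2/3}$ |
| Nonexpansive | $\xi_+<\xi<1$ | $\gamma^{1/2}$ | $\gamma^{1/2}$ |
| Quasinonexpansive | $0\le\xi<1$ | $\gamma^{1/2}$ | $\gamma^{1/2}$ |

## 5 Conclusions

In dimension at least two, no positive sequence of weights makes the uncorrected hybrid Halpern algorithm converge for all contractions. It remains an approximate method, with the sharp orders of accuracy in Table 1. Inertia, which is usually added for speed, can worsen the attainable residual from order $\gamma$ to order $\gamma^{1/2}$, even for the weights $\gamma/k$.

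Two questions remain open. We have not determined the order for nonexpansive mappings when $\xi_-\le\xi\le\xi_+$; for $\alpha=1/2$ this interval is approximately $[0.082,0.172]$. Also, the lower bounds in Theorem 3.2(i) use specially chosen weights, so a particular prescribed schedule may admit a better estimate.

## References

1. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **9**, 3–11 (2001)
2. Arfat, Y., Kumam, P., Khan, M.A.A., Seangwattana, T., Iqbal, Z.: Some variants of the hybrid extragradient algorithm in Hilbert spaces. *J. Inequal. Appl.* (2024)
3. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **63**, 123–145 (1994)
4. Browder, F.E.: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. *Arch. Ration. Mech. Anal.* **24**, 82–90 (1967)
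5. Combettes, P.L., Hirstoaga, S.A.: Equilibrium programming in Hilbert spaces. *J. Nonlinear Convex Anal.* **6**, 117–136 (2005)
6. Debrunner, H., Flor, P.: Ein Erweiterungssatz für monotone Mengen. *Arch. Math.* **15**, 445–447 (1964)
7. Halpern, B.: Fixed points of nonexpanding maps. *Bull. Am. Math. Soc.* **73**, 957–961 (1967)
8. Kimura, Y.: Approximation of a common fixed point of a finite family of nonexpansive mappings with nonsummable errors in a Hilbert space. *J. Nonlinear Convex Anal.* **15**, 429–436 (2014)
9. Kirszbraun, M.D.: Über die zusammenziehende und Lipschitzsche Transformationen. *Fundam. Math.* **22**, 77–108 (1934)
10. Martinez-Yanes, C., Xu, H.K.: Strong convergence of the CQ method for fixed point iteration processes. *Nonlinear Anal.* **64**, 2400–2411 (2006)
11. Nakajo, K., Takahashi, W.: Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. *J. Math. Anal. Appl.* **279**, 372–379 (2003)
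12. Pang, C.H.J.: First order constrained optimization algorithms with feasibility updates. arXiv:1506.08247 (2015)
13. Quoc, T.D., Muu, L.D., Nguyen, V.H.: Extragradient algorithms extended to equilibrium problems. *Optimization* **57**, 749–776 (2008)
14. Ryu, E.K., Taylor, A.B., Bergeling, C., Giselsson, P.: Operator splitting performance estimation: tight contraction factors and optimal parameter selection. *SIAM J. Optim.* **30**, 2251–2271 (2020)
15. Solodov, M.V., Svaiter, B.F.: Forcing strong convergence of proximal point iterations in a Hilbert space. *Math. Program.* **87**, 189–202 (2000)
16. Takahashi, W., Takeuchi, Y., Kubota, R.: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.* **341**, 276–286 (2008)
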